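# On the Worst Case of Bootstrap Search in Regular Problem Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Bootstrap search makes a local search procedure global by remembering solved problems as trail-markers. Chen showed that on a random digraph of density $F$ it averages at most $1/F$ local searches per problem. He applied this estimate to the 15-puzzle because its digraph is almost regular. We determine how much of the estimate regularity can support, for uniformly drawn problems in a connected digraph with $N$ vertices, degrees at least $d$, and $F=d/N$.

Almost regularity is not enough. For $N$ much larger than $d^2$, there are digraphs with all degrees $d$ or $d+1$ in which every complete network of trail-markers contains nearly all $N$ problems. Exact regularity costs a logarithm. We construct regular undirected graphs on which Chen's algorithm, with any amount of working memory, needs $(\frac12-\varepsilon)(\ln d)/F$ local searches per problem, although $3/F$ would suffice. We prove this sharp: with one working marker, the expected number is at most $(\frac12+o(1))(\ln d)/F$, as $d\to\infty$, on every Eulerian digraph of bounded degree ratio. In the same class, Chen's two simpler algorithms can need order $\sqrt d/F$.

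## 1 Introduction

In bootstrap search [Chen, 1995], a solver has only a procedure **local**, which reduces a problem to a nearby one. It extends its reach by storing solved problems as trail-markers. Chen's theory assumes that reductions succeed independently with probability $F$. The first $k$ markers then fail with probability about $(1-F)^k$, and a problem requires at most $1/F$ calls of **local** on average. Real state spaces are not random, and Chen's ground for using the model is that they can be large and almost regular. He leaves other problem models to future work.

Here we remove the randomness and keep the regularity. Three examples show how far Chen's theorems can be extended, and an upper bound shows that the principal example is extremal, including its constant. For regular spaces, the worst-case failure probability of the algorithm with one working marker is, to first order, the straight line $1-kF/\ln d$. No larger working memory improves on this line.

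Our work is closest to the theory of connected domination, since a complete set of markers in an undirected graph is a connected dominating set. Such sets of size $(1+o(1))(\ln d)/F$ exist [Caro *et al.*, 2000; Alon, 2020], and the logarithm is needed to dominate every vertex [Alon, 1990]. Our lower bound makes a different point. Bootstrap search pays the logarithm even to cover half of the vertices, in graphs where $O(1/F)$ markers would do. Our upper bound attains the constant of Caro *et al.* on Eulerian digraphs as well, and does so for a process that never measures a neighborhood.

Our work is also related to algorithms that grow a dominating set from local information [Guha and Khuller, 1998; Borgs *et al.*, 2012; Khuller and Yang, 2016]. Those algorithms are designed around greedy choices, whereas Chen's rule is nearer to the random covering rule of Pitt [1985]. We know of no earlier bounds on its memory or search cost in regular spaces.

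We borrow four ideas:

- The harmonic potential comes from the analysis of greedy covering [Lovász, 1975].
- Borgs *et al.* observed that a random newly covered vertex can compensate for a poor step.
- Chains of dense blocks are standard examples for spanning trees with many leaves [Kleitman and West, 1991].
- Paths with backward arcs play a similar role for digraphs; see [Alon *et al.*, 2009] for that problem.

## 2 Algorithm

A *problem space* is a set $V$ of $N$ problems, one of which is the goal. For each $w$, the set $R(w)$ consists of the problems that **local** reduces to $w$, including $w$ itself. We draw an arc $x\to w$ when $x\in R(w)$, and count loops in degrees. All our spaces are *connected*, meaning that every problem has a path to the goal. A space is:

- *reversible* if its arcs are symmetric;
- *balanced* (Eulerian) if in-degree equals out-degree at each problem;
- *regular* if all in-degrees and out-degrees are equal.

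Reversible spaces and regular spaces are both balanced. Throughout, $d$ is the stated lower bound on the degrees, or their common value in a regular space, and $F=d/N$.

Training problems are independent and uniform on $V$. A problem is *covered* if it lies in $R(U)=\bigcup_{u\in U}R(u)$, where $U$ is the permanent list of markers. For $1\le m\le\infty$, Chen's algorithm is as follows.

```
Algorithm A(m)
  U ← empty list;  W ← (goal);
  for each training problem v
    if v ∈ R(U) then
      put v at the head of W;
    else if v ∈ R(w) for some w in W then
      promote the first such w from W to the end of U;
      put v at the head of W;
    keep only the first m entries of W;
```

When $w$ is promoted, we call $v$ its *witness*. Chen also considers two algorithms that start from $U=(\text{goal})$ and have no working memory. Algorithm $\mathcal A(0)$ appends every covered training problem not already in $U$. Algorithm $\mathcal A(-1)$ appends it only if it would enlarge $R(U)$.

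A *marker set* is a set $U$ in which every member has a path to the goal inside $U$. A *marker list* is a list whose prefixes are marker sets. Each algorithm above produces a marker list that almost surely comes to cover $V$. We measure such a list by three quantities.

| Quantity | Meaning |
|---|---|
| $A_{(k)}$ | The fraction of problems not covered by the first $k$ markers. |
| $K$ | The number of markers when coverage becomes complete. We put $A_{(k)}=0$ for $k\ge K$. |
| $Q$ | The mean number of calls of **local** for a uniform problem when the completed list is scanned in order. Thus $Q=\sum_{k\ge0}A_{(k)}$. |

## 3 An Almost Regular Example

We first show that near equality of the degrees guarantees nothing, whichever algorithm is used. Take two pools $P$ and $P'$, each a copy of $\mathbb Z_p$ with $R(j)=\{j,\dots,j+d-1\}$. Join them by a corridor $x_1,\dots,x_M$. Let $x_0\in P$ be the goal, and fix $x_{M+1}\in P'$. Add the arcs
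$$x_{i+1}\to x_i\quad(0\le i\le M),\qquad x_i\to x_j\quad(1\le i\le j\le M,\ j-i<d).$$

A corridor problem has one arc toward the goal, while its other arcs are useless. Away from the ends of the corridor, both of its degrees are $d+1$. We bring the remaining corridor degrees up to $d+1$ with arcs from $P$ into the corridor and from the corridor into $P'$. These arcs are spread evenly over the pools.

**Theorem 1** *Let $d\ge2$, $1\le h\le d$, $p=\lceil d^2/h\rceil$ and $N>2p$. There is a connected space with all degrees in $[d,d+h]$ in which every marker set of size $k\le N-2p$ covers at most $p+k$ problems. Hence every complete marker list has*
$$K>N-2p,\qquad Q\ge (N-2p)^2/(2N).$$

With $h=1$ and $N\gg d^2$, degrees that differ by one force almost every problem into memory. Alternatively, fix a small $\eta$ and take $h\approx\eta d$ and $N\approx d/\eta^2$. The random model then predicts about $\eta^{-2}$ calls, while the true number grows linearly with $N$.

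## 4 Theory

The example of Section 3 depends on a surplus of arcs crossing the corridor in one direction. We now forbid such a surplus. The proofs of all the theorems are in the appendix. Write
$$\lambda=(\ln d)/F .$$

Our main lower bound holds even when the space is both regular and reversible.

**Theorem 2** *For every $0<\varepsilon<1/3$ there is a sequence of connected, regular, reversible spaces, with $d\to\infty$ and $F$ tending to a positive constant, with the following property. Uniformly in $1\le m\le\infty$, with probability $1-o(1)$, algorithm $\mathcal A(m)$ satisfies*
$$A_{(k)}\ \ge\ 1-\varepsilon-(1+\varepsilon)k/\lambda\qquad\text{for all }k, \tag{1}$$
*and hence $K\ge(1-2\varepsilon)\lambda$ and $Q\ge(1-3\varepsilon)\lambda/2$. Each of these spaces has a marker list with $Q\le3/F$.*

Thus no function of $F$ alone bounds the search cost. The space is a chain of rooms joined by narrow doors. The algorithm spends markers on the last few unsolved problems of each room before it finds the door. Every problem in a later room must then be tried against those markers.

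The next theorem says that this is the worst that can happen to $\mathcal A(1)$. It assumes no expansion, and $F$ may be arbitrarily small.

**Theorem 3** *Fix $\kappa\ge1$. Run $\mathcal A(1)$ on a connected balanced space with all degrees in $[d,\kappa d]$, where $d\ge3$, and put $\delta=(\ln d)^{-1/4}$. There is a random variable $Z\ge0$ with $\mathbf EZ=O(\delta\lambda)$ such that*
$$k\ \le\ (1-A_{(k)})\lambda+Z\qquad\text{for all }k\le K. \tag{2}$$
*Consequently,*
$$\mathbf EA_{(k)}\le(1-k/\lambda)^++O(\delta),\qquad \mathbf EK\le(1+O(\delta))\lambda,\qquad \mathbf EQ\le(\tfrac12+O(\delta))\lambda .$$
*The implied constants depend only on $\kappa$.*

By Theorem 2, the leading terms of these three bounds cannot be lowered for any $m\ge1$.

Chen proved that $\mathcal A(1)$ is no worse than $\mathcal A(-1)$ and $\mathcal A(0)$ on random digraphs. In reversible spaces its advantage can be polynomial in $d$.

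**Theorem 4** *For all $n\ge2$ and $L\ge3$, there is a connected reversible space with $N=Ln$ and degrees $d=n+1$ or $d+1$ on which both $\mathcal A(0)$ and $\mathcal A(-1)$ have $\mathbf EQ=\Omega(\sqrt d/F)$.*

Theorem 3 applies to these spaces, so $\mathcal A(1)$ is cheaper on them by a factor $\Omega(\sqrt d/\ln d)$.

## 5 Application to Puzzles with Invertible Moves

A search with a cutoff may solve $x\to w$ and yet fail on $w\to x$, so the digraph it induces need not be balanced. When moves are invertible, as in the 15-puzzle, there is a simple remedy. Run **local** in both directions, and invert the solution if necessary.

Suppose that the original space is connected with degrees in $[d,\kappa d]$, and that one call costs at most $c$. The new space is reversible with degrees in $[d,2\kappa d]$, and one two-way call costs at most $2c$. By Theorem 3, the expected cost per problem of the trained $\mathcal A(1)$ is at most
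$$(1+O(\delta))\,c\,(\ln d)/F .$$
This gives a counterpart of Chen's cost estimate that needs no independence assumption. Theorem 1 shows that the degree assumptions alone give no such guarantee for one-way search.

These are worst-case and asymptotic statements. We do not claim that the 15-puzzle itself exhibits either lower bound.

## 6 Conclusion

We have found what remains of the random digraph estimates when only the degrees are controlled. Almost regular spaces can defeat every bootstrap search. In balanced spaces of bounded degree ratio, one working marker loses a factor of at most $(\frac12+o(1))\ln d$ against the estimate $1/F$. No size of working memory avoids this loss in the worst case.

Our upper bound is proved only for $m=1$, bounded degree ratio, and uniformly drawn problems. We expect it to hold for every $m\ge1$, but have not proved this. We have also not bounded the training time.

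## A Proofs

**Proof (Theorem 1)** Use the construction of Section 3 with $M=N-2p$. A corridor problem lacks at most $d-1$ arcs in each direction, and the total lacking in each direction is at most $d(d-1)/2$. Assign the missing arcs to pool problems in cyclic order. Since $p\ge d$, no arc is repeated, and each pool problem receives at most $\lceil d^2/(2p)\rceil\le h$ of them.

These arcs raise only out-degrees in $P$ and only in-degrees in $P'$. The arc $x_1\to x_0$ raises one in-degree in $P$ by one, and $x_{M+1}\to x_M$ raises one out-degree in $P'$ by one. So all degrees lie in $[d,d+h]$. Each pool is strongly connected, so the space is connected.

For $1\le i\le M$, the only arc leaving $\{x_i,\dots,x_M\}\cup P'$ is $x_i\to x_{i-1}$. A marker set of size $k\le M$ therefore lies in $P\cup\{x_1,\dots,x_{k-1}\}$, and covers only problems in $P\cup\{x_1,\dots,x_k\}$. Hence $K>M$ and $Q\ge\sum_{k=0}^M(M-k)/N\ge M^2/(2N)$. ∎

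**Proof (Theorem 2)** Fix an integer $q\ge8/\varepsilon$, let $n=2^r\to\infty$, and put $k_0=\lfloor(q-3)\ln n\rfloor$. In this proof, implied constants may depend on $q$.

*The room.* Let $D\subseteq\mathbb Z_2^r$ contain $0$, and contain each other element independently with probability $1/q$. Put $R(x)=x+D$. This space is reversible and regular of degree $d=|D|$. With probability $1-o(1)$:

1. $d=(1+o(1))n/q$.
2. Any two problems have at least $n/(2q^2)$ common neighbors.
3. Any $k_0$ problems leave at least $n^{1/q}$ problems uncovered.

Property 1 is Chernoff's bound. For property 2, fix $t\ne0$. The $n/2-1$ pairs $\{a,a+t\}$ that avoid $0$ lie in $D$ independently with probability $q^{-2}$. Each such pair in $D$ gives two common neighbors of $x$ and $x+t$, for every $x$. Apply Chernoff's bound and a union bound over $t$.

For property 3, fix $T$ of size $k_0$. We can greedily choose at least $(n-k_0)/k_0^2$ problems $x\notin T$ whose sets $x+T$ are disjoint. These problems are uncovered independently, each with probability
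$$(1-1/q)^{k_0}\ge e^{-k_0/(q-1)}\ge n^{-1+2/q}.$$
Fewer than $n^{1/q}$ are uncovered with probability $\exp(-\Omega(n^{2/q}/k_0^2))$. This survives a union bound over the at most $n^{k_0}$ sets $T$.

Fix $D$ with all three properties. For any set $X$, there are at least $|X||X^c|\,n/(2q^2)$ two-step paths from $X$ to $X^c$. Each uses an edge of the cut, and an edge lies in at most $2n$ of them. So the cut has at least
$$|X||X^c|/(4q^2) \tag{3}$$
edges.

*The chain.* Let $b=0$. Choose $b'\in D\setminus\{0\}$ and $a\notin D\cup(b'+D)$, and put $a'=a+b'$. Then $aa'$ and $bb'$ are edges, and neither $a$ nor $a'$ lies in $R(b)\cup R(b')$.

Take $q$ copies of the room. For each $i<q$, replace the edges $a_ia_i'$ and $b_{i+1}b_{i+1}'$ by $a_ib_{i+1}$ and $a_i'b_{i+1}'$. Let $b_1$ be the goal. The result is reversible and regular, and is connected by property 2. It has $N=qn$ and $F=(1+o(1))q^{-2}$.

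*Each room is overfilled.* Let $t_i$ be the training step at which room $i$ receives its first marker. Every entry of $W$, apart from the initial goal, is covered from the step at which it is inserted. Hence the rooms receive their first markers in order, and the first marker of room $i$ is $b_i$ or $b_i'$.

Fix $i<q$. Up to and including step $t_i$, neither $a_i$ nor $a_i'$ is covered, so neither has entered $W$. One of them must be promoted before $t_{i+1}$, and so must be drawn after $t_i$. With $\tau=n^{1-1/(2q)}$, this gives
$$\Pr(t_{i+1}\le t_i+\tau)\le2\tau/N=o(1). \tag{4}$$

Suppose that room $i$ has at least one but fewer than $k_0$ markers, and that room $i+1$ has none. Room $i$ then has at least $d-1$ covered problems. By property 3 it has at least $n^{1/q}-2$ uncovered ones. By (3), there are $\Omega(n^{1+1/q})$ edges $wx$ in the room with $w$ covered and $x$ uncovered.

If the next two training problems are such a $w$ and $x$, in that order, then $w$ goes to the head of $W$ and is promoted. This holds for every $m$, and has probability $\Omega(n^{-1+1/q})$. So the expected time after $t_i$ until room $i$ has $k_0$ markers, or room $i+1$ has one, is $O(k_0n^{1-1/q})=o(\tau)$.

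By Markov's inequality and (4), with probability $1-o(1)$, every room $i<q$ receives $k_0$ markers before $t_{i+1}$. On that event the first $k$ markers lie in the first $\lceil k/k_0\rceil$ rooms, whence
$$A_{(k)}\ge1-\frac{k}{qk_0}-\frac1q-\frac2N .$$
Since $qk_0=(1-3/q+o(1))\lambda$, inequality (1) follows. Taking $k=K$ gives the bound on $K$. Summing over $k$ gives
$$Q\ge\frac{(1-\varepsilon)^2}{2(1+\varepsilon)}\lambda\ge\frac{1-3\varepsilon}{2}\lambda .$$

*A good list.* By property 2, some marker list of length at most $3q$ contains every $b_i$. After that, any problem in room $i$ can be appended, preceded by a common neighbor of it and $b_i$. By regularity, some problem always covers at least a fraction $F$ of those still uncovered. Appending such problems gives $A_{(3q+2j)}\le(1-F)^j$. Thus $Q\le3q+2/F\le3/F$. ∎

**Proof (Theorem 3)** We may assume that $d$ is large in terms of $\kappa$, since otherwise $Z=N$ suffices.

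Write $C=R(U)$. For every problem $x$, covered or not, put $S_x=R(x)\setminus C$ and $g_x=|S_x|$. An arc $x\to w$ is *live* if $w\in C$ and $x\notin C$. The number of live arcs is $B=\sum_{w\in C}g_w$. Let $H_j$ be the $j$th harmonic number, and put $H=H_{\lfloor\kappa d\rfloor}=\ln d+O(1)$.

*A clock process.* The first promotion is that of the goal, and afterwards $|C|\ge d$. When $W=(w)$, the next solved training problem is uniform on $C\cup R(w)$. Call such a sample a *draw at $w$*. If it falls outside $C$, then $w$ is promoted. Otherwise $w$ is replaced by a uniform element of $C$. Starting from a uniform element of $C$, the next promotion therefore uses the live arc $x\to w$ with probability proportional to $1/(|C|+g_w)$.

It follows that the sequence of promotions has the same law as in the following continuous-time process, started after the goal has been promoted.

- Each arc has an independent Poisson clock of rate one.
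- When a live arc $x\to w$ rings, make a draw at $w$. If the draw lies in $C$, *accept* the ring and promote $w$ with witness $x$.
- After every promotion, including that of the goal, update $C$ and make a draw at the witness. If it lies outside $C$, promote the witness immediately, with the drawn problem as the new witness. Call this promotion a *relay*.

The covered set $C_t$ is a Markov jump process. A covered $w$ is promoted by a ring at rate
$$r_w=\frac{g_w|C|}{|C|+g_w}\ge\frac{g_w}{1+\kappa}.$$
Each promotion is followed by a relay with conditional probability at most $\kappa/(1+\kappa)$. Let $\Lambda=\mathbf E\int_0^\infty B\,dt$. There are at most $N$ promotions, so $\Lambda\le(1+\kappa)N$ is finite.

Call a covered $w$ *large* if $g_w>\delta d$, and *small* otherwise. A small $w$ has $r_w\ge(1-\delta)g_w$. Call an uncovered $x$ *fresh* if $g_x>2\delta d$. Let $B^*$ be the number of live arcs $x\to w$ for which $w$ is large or $x$ is fresh.

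For $x\notin C$ and $w\in C$, define
$$f_x=\sum_{y\in C:\ x\in R(y)}\frac1{g_y},\qquad Y_w=\min\Big\{2,\ \frac1d\sum_{x\in S_w}f_x\Big\}.$$
We think of $Y_w$ as the credit earned by promoting $w$. The first lemma shows that total credit is limited, and that a promotion earns about one unit on average unless $B^*$ is substantial.

**Lemma 1** (a) *At any point of a run, the sum of $Y_w$ over the accepted rings so far, each evaluated just before its promotion, is at most $|C|H/d$.*

(b) *In every state, $\sum_{w\in C}r_wY_w\ge(1-6\delta)B-4B^*$.*

*Proof.* (a) Promoting $w$ lowers $g_y$ by $j_y=|S_w\cap S_y|$. Thus
$$dY_w\le\sum_{y\in C,\ g_y>0}\frac{j_y}{g_y}\le\sum_{y\in C}\big(H_{g_y}-H_{g_y-j_y}\big).$$
Over the run, each covered $y$ contributes at most $H$.

(b) Let $X$ be the set of uncovered problems that are not fresh and have a live arc. Let $c_x$ be the number of live arcs out of $x$. Then $\sum_{x\in X}c_x\ge B-B^*$.

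Because the space is balanced, exactly $B$ arcs go from $C$ to its complement. Each $x\in X$ receives at least $(1-2\delta)d$ of them. Hence
$$d|X|\le B/(1-2\delta)\le(1+4\delta)B.$$

Since $\min\{2,u\}\ge2-1/u$ for $u>0$,
$$g_wY_w\ \ge\sum_{x\in S_w}\min\Big\{2,\frac{g_wf_x}{d}\Big\}\ \ge\sum_{x\in S_w\cap X}\Big(2-\frac d{g_wf_x}\Big).$$
For fixed $x$, the sum of $1/g_w$ over its live arcs is exactly $f_x$. Therefore
$$\sum_wg_wY_w\ge\sum_{x\in X}(2c_x-d)\ge(1-4\delta)B-2B^*.$$
As $Y_w\le2$, replacing $g_w$ by $r_w$ loses at most $2\delta B$ on the small $w$ and at most $2B^*$ on the large $w$. ∎

The second lemma bounds $B^*$. A fresh problem becomes valuable once it is covered, but it may lose that value before it is promoted. We separate the two cases with a short time window.

**Lemma 2** $\displaystyle\mathbf E\int_0^\infty B^*\,dt\le\frac{\delta H+O(\delta^{-3})}{F}+5\kappa^2\delta\Lambda .$

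*Proof.* There are at most $N/(\delta d)$ promotions of large problems. Hence
$$\mathbf E\int\sum_{w\text{ large}}g_w\,dt\le\frac{(1+\kappa)N}{\delta d}. \tag{5}$$
This accounts for the live arcs into large problems. It also bounds the expected total time $\Theta$ that problems spend being covered and large:
$$\Theta\le(1+\kappa)N/(\delta d)^2. \tag{6}$$

It remains to consider live arcs $x\to w$ with $x$ fresh and $w$ small. Let $\sigma_x$ be the first time at which $g_x\le2\delta d$, and put $\ell_w(t)=\delta/(d\,g_w(t))$. Such an arc is *late* at time $t$ if $\sigma_x\le t+\ell_w(t)$, and *early* otherwise.

*Late arcs.* Fix $w$. For $x\in R(w)$, let $t_x$ be the earlier of $\sigma_x$ and the time at which $x$ is covered. Let $j_x$ be the number of $x'\in R(w)$ with $t_{x'}\ge t_x$.

If $x\to w$ is late at time $t$, then $t<t_x$. All these $x'$ are then uncovered, so $g_w(t)\ge j_x$. Hence $t$ lies in $[\sigma_x-\delta/(dj_x),\,\sigma_x)$. Ordering the $t_x$ shows that $\sum_x1/j_x\le H$. Summing over $w$, the time integral of the number of late arcs is at most $\delta H/F$ in every run.

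*A coupling.* Fix a state $C$ and a small $w\in C$ with $S=S_w\ne\emptyset$. Put $\ell=\delta/(d|S|)$. Let $C_s$ and $C'_s$ be the clock processes started from $C$ and from $C\cup S$. We claim that they can be coupled so that
$$\Pr\big(C'_s=C_s\cup S\text{ for all }s\le\ell\big)\ge1-5\kappa^2\delta. \tag{7}$$

Use the same clocks in both. While the relation in (7) holds, an arc with neither end in $S$ is live in both processes or in neither. For a draw at $y$, sample uniformly from $C'_s\cup R(y)$. Use the same sample in the first process if it lies in $C_s\cup R(y)$, and otherwise sample afresh for that process.

Declare a *conflict* when an arc with an end in $S$ rings, or when a draw of the second process lands in $S$. Until a conflict occurs, both processes accept the same rings and make the same relays, so the relation persists.

Conflicts of the first kind occur at rate at most $2\kappa d|S|$. Live rings common to the two processes occur at rate at most $\kappa d|C_s|$. Each causes one draw, followed by further draws whose expected number is at most $1+\kappa$. Each of these draws lands in $S$ with conditional probability at most $|S|/|C_s|$, where $C_s$ is the state just before the ring. The total rate of conflicts is thus at most
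$$(4+\kappa)\kappa d|S|\le5\kappa^2d|S|.$$
Multiplying by $\ell$ proves (7).

*Early arcs.* For $x\in S$, let $\pi_{x,w}(C)$ be the probability that $|R(x)\setminus C_\ell|>2\delta d$. By the Markov property, this is the conditional probability that $x\to w$ is early, given that the present state is $C$.

Suppose that this event and the event in (7) both occur. Since $|S|\le\delta d$, the problem $x$ is covered and large in the second process throughout $[0,\ell]$. So, starting from $C\cup S$, the expected time that $x$ spends being large is at least $\ell\,(\pi_{x,w}(C)-5\kappa^2\delta)$.

From state $C$, a ring promotes $w$ without a subsequent relay at rate at least $g_w/(1+\kappa)^2$. Such a jump leads exactly to $C\cup S_w$. Attribute the time that each problem spends being large to the unique jump that covers it. Then
$$(1+\kappa)^2\,\Theta\ \ge\ \mathbf E\int\sum_{w\text{ small},\,g_w>0}g_w\ell_w\sum_{x\in S_w}\big(\pi_{x,w}(C_t)-5\kappa^2\delta\big)\,dt .$$
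Here $g_w\ell_w=\delta/d$. By (6), the expected time integral of the number of early arcs is therefore at most
$$\frac{(1+\kappa)^3}{\delta^3F}+5\kappa^2\delta\Lambda .$$
Adding (5) and the bound for late arcs proves the lemma. ∎

*Completing the proof.* The expected total credit of the accepted rings is $\mathbf E\int\sum_w r_wY_w\,dt$. So Lemma 1 gives
$$(1-6\delta)\Lambda-4\,\mathbf E\int B^*\,dt\le H/F.$$
Insert Lemma 2, and note that $\delta^{-3}/F=\delta\lambda$. For large $d$ we obtain
$$\Lambda=O(\lambda),\qquad \mathbf E\int B^*\,dt=O(\delta\lambda). \tag{8}$$

Let $J$ be the total number of relays. At most $N/(\delta d)$ relays promote a large problem. After any promotion, the conditional probability that a small witness is relayed is at most $\delta d/|C|\le\delta$. Hence
$$\mathbf EJ\le\frac1{\delta F}+\delta\,\mathbf EK,\qquad \mathbf EK\le1+\Lambda+\mathbf EJ.$$
With (8), these give $\mathbf EJ=O(\delta\lambda)$.

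Next consider the martingale
$$M_t=\sum_{\text{accepted rings up to }t}(1-Y_w)\ -\int_0^t\sum_wr_w(1-Y_w)\,ds .$$
Its jumps have absolute value at most one, so $\mathbf EM_\infty^2\le\Lambda$. Doob's inequality gives $\mathbf E\sup_t|M_t|\le2\sqrt\Lambda$. This is $O(\delta\lambda)$, because $\lambda\ge\ln d=\delta^{-4}$. By Lemma 1(b) and $\sum_w r_w\le B$, the integrand in $M_t$ is at most $6\delta B+4B^*$.

The first $k$ promotions consist of the goal, at most $J$ relays, and some accepted rings. By Lemma 1(a), those rings have total credit at most $(1-A_{(k)})H/F$. Their number exceeds their credit by $\sum(1-Y_w)$. Thus (2) holds with
$$Z=1+J+\frac{H-\ln d}{F}+\sup_t|M_t|+\int_0^\infty(6\delta B+4B^*)\,dt,$$
and the estimates above give $\mathbf EZ=O(\delta\lambda)$.

Finally, (2) gives $K\le\lambda+Z$. It also gives, for every $k$,
$$A_{(k)}\le\min\{1,\ (1-(k-Z)/\lambda)^+\}.$$
Hence $A_{(k)}\le(1-k/\lambda)^++Z/\lambda$ and $Q\le1+Z+\lambda/2$. Taking expectations yields the three stated bounds. ∎

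**Proof (Theorem 4)** Take $L$ cliques of size $n$ in a row. Join consecutive cliques by a perfect matching, and put the goal in the first clique. Counting loops, the degrees are $n+1$ and $n+2$. The cliques receive their first markers in order.

Suppose that clique $i<L$ holds $j$ markers, where $1\le j<n$, and that clique $i+1$ holds none. The other $n-j$ problems of clique $i$ are covered, and each has an uncovered partner in clique $i+1$. Either algorithm would store any of them if it were drawn. Only $j$ problems of clique $i+1$ are covered. So the next marker stored in these two cliques lies in clique $i+1$ with probability at most $j/n$.

Put $s=\lfloor\sqrt n\rfloor$. Since $\sum_{j<s}j/n\le1/2$, clique $i$ receives $s$ markers before clique $i+1$ receives any with probability at least $1/2$.

A problem in clique $i$ can be covered only by a marker in clique $i-1$ or later. In expectation, at least $(i-2)s/2$ markers precede the first such marker. Averaging over the cliques gives
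$$\mathbf EQ\ge\frac{(L-1)(L-2)s}{4L}=\Omega(L\sqrt n)=\Omega(\sqrt d/F).$$
∎
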